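# The Shortest Grace Period in Constrained No-Regret Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Du and Lehrer showed that a decision maker can learn at a rate close to $T^{-1/2}$ while satisfying linear constraints on the frequencies of his actions at every round after a grace period. We ask what remains of this rate when the grace period is as short as possible. (i) With real coefficients, no rate remains. In a family of problems with six actions and five constraints, no-regret is possible with the shortest grace period, but the optimal average regret can vanish arbitrarily slowly along a sequence of horizons. Three more rounds of grace make the total regret bounded. (ii) With rational constraints and state sequences fixed in advance, every grace period that allows no-regret also allows the rate $O(T^{-1/2})$, with a constant that depends on the problem. (iii) Even with small integer coefficients, finding the shortest such grace period is EXPSPACE-hard, and insisting on it can postpone all payoffs for doubly exponentially many rounds.

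**JEL classification.** C61, C72, D81, D83

**Keywords.** constrained no-regret, grace period, convergence rate, vector addition system

## 1 Introduction

In no-regret learning, a decision maker (DM) repeatedly chooses an action without knowing the current state of nature. He aims to do as well in the long run as the best stationary alternative. Du and Lehrer [8] added linear constraints on the empirical frequency of the actions that he actually plays. Since actions are indivisible, it may be impossible to meet these constraints in the first few rounds. The DM is therefore given a *grace period*, after which he must never violate them.

The strategy of [8] has two guarantees. Violations stop after a deterministic grace period, which is described there as unavoidable, and the average regret is $O(T^{-(1-\varepsilon)/2})$. Some grace period is indeed unavoidable in general. The one in [8], however, is chosen for the convenience of the proof, and is long enough to build a reserve in every constraint. A regulator who sets a deadline for compliance may wish to grant only what is necessary. The DM may then be confined to the boundary of the legal set for a long time, or forever.

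This raises three questions. Does the convergence rate survive when the grace period is shortened to the minimum? If not, for which constraints does it survive? And how hard is it to find the minimum?

The answer to the first question is negative. Let $g$ be any nondecreasing function with $g(T)\ge\sqrt T$ and $g(T)/T$ decreasing to zero. We construct a problem with six actions and five constraints in which no history is legal before round 3. The DM can be legal from round 3 on with total regret $O(g(T))$. He cannot attain $o(g(T))$, even if legality is required only from round 5. If it is required only from round 6, his total regret is at most 56. Thus the two guarantees of [8] cannot both be made optimal, and no weaker rate can be promised instead.

The example uses one irrational number, and it has to. For rational constraints and arbitrary payoffs we prove a dichotomy. For each grace period, either no-regret is impossible, or total regret $O(\sqrt T)$ is possible. As in the definitions of [8], the sequence of states is arbitrary but fixed in advance. The order $\sqrt T$ is optimal even without constraints [2]. For rational constraints, then, the shortest grace period and the optimal worst-case rate are compatible.

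This compatibility is asymptotic. We show that it is EXPSPACE-hard to decide whether the shortest grace period is 2 or 3. We also give problems in which that one round separates a total regret of 1 from a doubly exponential one.

### 1.1 Related literature

Learning under sample path constraints goes back to Mannor *et al.* [18], who require the constraints only in the limit. Mahdavi *et al.* [17] study long-term constraints when decisions range over a convex set. Recent work on hard budgets includes Braverman *et al.* [1] and Chiefari *et al.* [5]. In budget models the resources are available from the start, or a single action replenishes all of them, so no grace period is needed. To our knowledge, the effect of a shortest grace period on regret has not been studied.

The slack in the constraints evolves as a vector addition system. The contrast between a given and a sufficiently large initial reserve is familiar from energy games (Chatterjee *et al.* [4], Jurdziński *et al.* [12]). Our complexity results are reductions to and from the coverability problem, and rest on the theorems of Lipton [16] and Rackoff [20].

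The proof of the dichotomy borrows the separation of bounded from pumpable coordinates from Karp and Miller [14], and the use of circulations from Kosaraju and Sullivan [15]. Learning by switching rarely between cycles of a finite graph appears in Dekel and Hazan [6] and in Chandrasekaran and Tewari [3]. In our problem the set of configurations is infinite, early choices can be irreversible, and the DM need not be able to imitate the alternatives with which he is compared.

Our example encodes the sums $\sum_k(-1)^{\lfloor k\beta\rfloor}$. Their irregular growth is classical; see O'Bryant *et al.* [19].

### 1.2 The structure of the paper

Section 2 presents the model and the example. Section 3 collects the known results that we use. Section 4 states and proves the three theorems, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 The Model

### 2.1 A dynamic decision problem with a grace period

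A problem consists of finite sets $A$ of actions and $B$ of states, a payoff function $f:A\times B\to[0,1]$, an $L\times|A|$ matrix $\mathbf C$ and a vector $\mathbf w\in\mathbb R^L$. We extend $f$ bilinearly. Let
$$P=\{p\in\Delta(A):\mathbf Cp\le\mathbf w\},$$
and let $V$ be the set of extreme points of $P$. Following [8], we assume that some mixed action satisfies all the constraints strictly.

The *slack* of $p\in\Delta(A)$ is $s(p)=\mathbf w-\mathbf Cp$. The slack of a word $h=a_1\cdots a_T$ is $s(h)=\sum_t s(a_t)$. A history $h$ is *legal* if its empirical frequency lies in $P$, that is, if $s(h)\ge0$. Any table of vectors $s(a)$ defines a system of constraints, with $\mathbf w=0$.

A strategy $\sigma$ chooses $a_t$ at random, given the earlier actions and states. We allow it to remember its private lotteries, which by Kuhn's theorem adds no generality. Its *total regret* on a sequence $\vec b\in B^{\mathbb N}$ is
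$$\operatorname{Reg}_T(\sigma,\vec b)=\max_{p\in P}\sum_{t=1}^Tf(p,b_t)-\mathbb E\sum_{t=1}^Tf(a_t,b_t).$$

**Definition 1.** A strategy is *no-regret* if $\limsup_T\operatorname{Reg}_T/T\le0$ for every $\vec b$. It *has grace period $G$* if, for every $\vec b$ and every $T\ge G$, the history $a_1\cdots a_T$ is legal with probability one. We write $G^*$ for the least grace period of a no-regret strategy.

By [8], $G^*$ is finite. A strategy with a grace period can reach only finitely many illegal histories, so its total penalty is bounded under every penalty function. The regret defined in [8] therefore equals $-\operatorname{Reg}_T/T$ in expectation, up to $O(1/T)$, and we omit penalties.

### 2.2 An illustrative example

Fix an irrational $\alpha\in(\frac16,\frac15)$. There is one state, so the DM knows all payoffs in advance. There are six actions:

| action | $s_1$ | $s_2$ | $s_3$ | $s_4$ | $s_5$ | payoff |
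|---|---|---|---|---|---|---|
| $U$ | $-2$ | $3$ | $0$ | $1$ | $0$ | $0$ |
| $D_0$ | $1$ | $-1$ | $\alpha$ | $-\alpha$ | $0$ | $1$ |
| $D_1$ | $1$ | $-1$ | $\alpha-1$ | $1-\alpha$ | $1$ | $1$ |
| $N_0$ | $-1$ | $1$ | $\alpha$ | $-\alpha$ | $0$ | $1$ |
| $N_1$ | $-1$ | $1$ | $\alpha-1$ | $1-\alpha$ | $-1$ | $1$ |
| $N_2$ | $-1$ | $1$ | $\alpha-1$ | $1-\alpha$ | $0$ | $0$ |

Think of the $D$ actions as day shifts and the $N$ actions as night shifts. A positive subscript means that a job is done during the shift. Let $u,d,n,j$ count the plays of $U$, the days, the nights and the jobs. The five constraints read
$$2u\le d-n\le3u,\qquad 0\le\alpha(d+n)-j\le u,\qquad \#N_1\le\#D_1.\tag{1}$$
Thus $U$ buys flexibility in the schedule, and any excess of night jobs over day jobs must be done with the costly action $N_2$.

The word $U^2D_0^6D_1N_0^2$ has slack at least $\frac12$ in each coordinate. Its frequency therefore has slack at least $\frac1{22}$, whatever the value of $\alpha$.

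Let $p^*$ give probability $\frac{1-\alpha}2$ to each of $D_0,N_0$ and $\frac\alpha2$ to each of $D_1,N_1$. Then $s(p^*)=0$, and $p^*$ earns 1. Hence the total regret is the expected number of plays of $U$ and $N_2$.

## 3 Vector addition systems and other tools

Throughout, $\mathbb N$ includes zero and vectors are ordered coordinatewise. A *box* is a set $\{z\in\mathbb N^L:z\le\omega\}$ with $\omega\in(\mathbb N\cup\{\infty\})^L$. Finitely many points of a box always have a common upper bound in it.

**Fact 1** (Dickson [7]). *Every infinite sequence in $\mathbb N^L$ has an infinite nondecreasing subsequence.*

We use two standard consequences. A decreasing sequence of downward closed subsets of $\mathbb N^L$ is eventually constant. Also, every downward closed set is a finite union of boxes, because its complement has finitely many minimal elements.

A *vector addition system with states* is a finite directed graph whose edges carry vectors in $\{-1,0,1\}^k$, together with a start vertex and a target vertex. A *run* is a walk from the start vertex along which all partial sums are nonnegative.

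**Fact 2** (Lipton [16], see also [9]; Rackoff [20]). *(a) Deciding whether some run reaches the target is EXPSPACE-hard. For each $k$ there is a system of size polynomial in $k$ whose target is reachable, but only by runs of length at least $2^{2^k}$.*

*(b) Given a finite set of integer vectors and $z,z'\in\mathbb N^L$, one can decide in exponential space whether successive additions of vectors from the set lead from $z$, within $\mathbb N^L$, to some vector at least $z'$.*

**Fact 3** (Kalai and Vempala [13], Geulen *et al.* [10], with the doubling trick). *Consider finitely many experts whose payoffs lie in $[0,1]$, are fixed in advance, and are revealed after each step. There is a randomized rule for choosing experts whose expected regret and expected number of switches in the first $N$ steps are both $O(\sqrt N)$, uniformly in $N$ and in the payoffs.*

**Fact 4** (the Denjoy–Koksma inequality; see [11, Chapter VI]). *Let $\phi:\mathbb R/\mathbb Z\to\mathbb R$ have mean zero and bounded variation, and let $q$ be the denominator of a convergent of an irrational $\xi$. Then $|\sum_{k=1}^q\phi(x+k\xi)|\le\operatorname{Var}\phi$ for every $x$.*

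Finally, a mixed action $p$ can be *followed greedily*. At step $t$, play an action maximizing $tp_a-n_a(t-1)$, where $n_a(t)$ counts the plays of $a$ up to step $t$. The maximum is positive. Hence only actions in the support of $p$ are played, and $n_a(t)\le tp_a+1$. It follows that
$$\|n(t)-tp\|_1\le2\,|\operatorname{supp}p|\qquad\text{for all }t.\tag{2}$$

## 4 No-regret with the shortest grace period

The first theorem shows that no convergence rate can be guaranteed.

**Theorem 1.** *Let $g:[1,\infty)\to[1,\infty)$ be nondecreasing, with $g(T)\ge\sqrt T$, and let $g(T)/T$ be nonincreasing with limit zero. There is an irrational $\alpha\in(\frac16,\frac15)$ for which the problem of Section 2.2 has the following properties.*

*(i) No strategy has a grace period shorter than 3.*

*(ii) Some strategy with grace period 3 has $\operatorname{Reg}_T\le49g(T)$ for all $T$. In particular, $G^*=3$.*

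*(iii) For infinitely many $T$, every strategy with grace period at most 5 has $\operatorname{Reg}_T\ge g(T)/8$.*

*(iv) Some strategy with grace period 6 has $\operatorname{Reg}_T\le56$ for all $T$.*

The second theorem excludes such examples when the constraints are rational.

**Theorem 2.** *Let $\mathbf C$ and $\mathbf w$ be rational, and let $f$ be arbitrary. If some no-regret strategy has grace period $G$, then there are a strategy $\sigma$ with grace period $G$ and a constant $c$ such that*
$$\operatorname{Reg}_T(\sigma,\vec b)\le c\sqrt T\qquad\text{for all }T\text{ and all }\vec b.$$
*The constant depends on the problem and on $G$.*

The third theorem describes the cost that remains. Call a problem *simple* if it has one state, payoffs in $\{0,1\}$, integer slacks $s_\ell(a)\in[-3,5]$, and a mixed action with slack $\frac13$ in every constraint.

**Theorem 3.** *(i) It is EXPSPACE-hard to distinguish simple problems with $G^*=2$ from those with $G^*=3$.*

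*(ii) For every $k$ there is a simple problem, of size polynomial in $k$ and with $G^*=2$, in which every strategy with grace period 2 has $\operatorname{Reg}_T=T$ for all $T\le2^{2^k}$. In the same problem, some strategy with grace period 3 has $\operatorname{Reg}_T\le1$ for all $T$.*

*(iii) Given strictly feasible integer constraints and a number $G$, it is EXPSPACE-complete to decide whether $G^*\le G$ holds for every choice of $B$ and $f$.*

### 4.1 The main idea of the proofs

In the example, a short grace period lets the DM play $U$ only once. From then on the constraints dictate both the shifts and the times of the jobs. His regret is determined by the largest excess of night jobs over day jobs so far. This excess is sublinear, and the continued fraction of $\alpha$ controls its growth.

With rational constraints the slack can be taken to be integral. Fact 1 then lets us cut repeatable segments out of any legal play. Applying this to a no-regret strategy, we obtain finitely many openings after which repeatable play matches every alternative, on average over the openings. There are two complications. The play may be locked into a period that the states could exploit, so we work with blocks of rounds. The required frequencies may be only limits of repeatable ones, so we must show that they can be approached fast enough.

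For Theorem 3, the grace period permits one opening move that cannot be repeated. This move starts a run of a vector addition system, and the profitable actions become available only when the run reaches its target.

### 4.2 The proof of Theorem 1

Put $\beta=1/\alpha$, and define
$$W_K=\sum_{k=1}^K(-1)^{\lfloor k\beta\rfloor},\qquad \rho(T)=1+\max_{0\le K\le\alpha(T-1)}(-W_K).$$

**Lemma 1.** *In the problem of Section 2.2, no history of length 1 or 2 is legal. Every play that is legal from round 5 on has regret at least $\rho(T)$ at each $T\ge5$. Some play that is legal from round 3 on has regret $\rho(T)$ at every $T$.*

**Lemma 2.** *For $g$ as in Theorem 1, there is an irrational $\beta\in(5,6)$ such that $|W_K|\le48g(K)$ for all $K\ge1$, and $-W_K\ge g(2K)/2$ for infinitely many $K$.*

Take this $\beta$. Parts (i) and (ii) follow directly from the lemmas.

For (iii), let $-W_K\ge g(2K)/2$ and put $T=8K$. Then $K\le\alpha(T-1)$ and $g(T)\le4g(2K)$, so $\rho(T)\ge g(T)/8$. The bound of Lemma 1 holds for each play, and hence for randomized strategies.

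For (iv), begin with $U^2D_0^4$, whose slack is $(0,2,4\alpha,2-4\alpha,0)$. Next, repeat 54 times the triple "day, day, $U$", choosing each day action so that $j=\lfloor\alpha d\rfloor$. The first slack stays in $[0,2]$ and the third in $[0,1)$. Since $s_1+s_2=s_3+s_4=u\ge2$, the play stays legal. At the end, $u=56$ and $\#D_1=\lfloor112\alpha\rfloor\ge18$.

Now play $D_0$ for 48 rounds. This is legal, and it leaves $s_1=48$, $s_2=8$ and $8<s_3<11$. All five slacks are then at least 8. From here on, follow $p^*$ greedily. Its four actions have slack entries in $[-1,1]$, and $s(p^*)=0$, so by (2) the play remains legal. The only rounds with payoff zero are the 56 plays of $U$. ∎

**Remark 1.** The example also shows that the constant in Theorem 2 cannot be bounded in terms of $|A|$, $L$ and the margin of strict feasibility. Take $g(T)=T^{3/4}$ and a large $T$ as in (iii). Replace $\alpha$ by a fraction $\alpha'=k_0/m_0$ with $m_0$ odd, so close to $\alpha$ that for $1\le m\le T$ the number $\alpha'm$ is a non-integer with integer part $\lfloor\alpha m\rfloor$. The lower bound at $T$ is unchanged. In the play constructed in the proof of Lemma 1, job $k+k_0$ now comes $m_0$ rounds after job $k$, on the opposite shift. That play therefore has bounded regret. So $G^*=3$, while $c\ge T^{1/4}/8$.

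### 4.3 The proof of Theorem 2

Scale the constraints so that $s(a)\in\mathbb Z^L$, and fix $G$. A vector $z$ is *reachable at time $t\ge G$* if it is the slack of a history of length $t$ that is legal at rounds $G,\dots,t$.

A word is *playable from* $z\in\mathbb N^L$ if $z+s(h)\ge0$ for each of its prefixes $h$. A *loop at $z$* is a nonempty word that is playable from $z$ and has nonnegative slack. A concatenation of loops at $z$ is a loop at $z$, and a loop at $z$ is a loop at every $z'\ge z$.

Given a length $M$, a *block* is a word of length $M$, and a *block loop* is a loop made of whole blocks. The *profile* of a word made of blocks is $x=(x_1,\dots,x_M)\in\Delta(A)^M$, where $x_m$ is the frequency of the actions in position $m$ of its blocks.

Let $K(z)$ be the closure of the set of profiles of block loops at $z$. It is compact and increases with $z$. It is also convex, since concatenation gives all rational convex combinations. For $y\in\Delta(B)^M$, put
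$$F(x,y)=\sum_{m=1}^Mf(x_m,y_m).$$
We identify $v\in V$ with the profile $(v,\dots,v)$.

**Definition 2.** A *plan* consists of a block length $M$, vectors $z^1,\dots,z^I$ that are each reachable at some multiple of $M$, positive weights $\mu_1,\dots,\mu_I$ with sum 1, and profiles $x^{v,i}\in K(z^i)$ for $v\in V$, such that:

(a) each $z^i$ has two block loops whose numbers of blocks differ by one;

(b) $\sum_i\mu_iF(x^{v,i},\mathbf b)\ge F(v,\mathbf b)$ for all $v\in V$ and $\mathbf b\in B^M$.

The next two lemmas extract a plan from a no-regret strategy.

**Lemma 3.** *Let $M\ge G$, and consider a play that is legal from round $G$ on. Let $z_n$ and $\bar x^n$ be the slack and the profile of its first $n$ blocks. There is a least $n_0\ge1$ such that $z_n\ge z_{n_0}$ for infinitely many $n$. Every limit point of $(\bar x^n)$ lies in $K(z_{n_0})$.*

**Lemma 4.** *If some no-regret strategy has grace period $G$, then a plan exists.*

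The following lemma says that the profiles of a plan can be tracked at a small cost.

**Lemma 5.** *Suppose that $z$ has two block loops whose numbers of blocks differ by one, and let $x^v\in K(z)$ for $v\in V$. There is a randomized rule that reads $v_1,v_2,\ldots\in V$, outputs one block after each input, and has the following properties. Its output is always playable from $z$. For every fixed input sequence, the profile $X_n$ of the $n$-th block satisfies*
$$\sum_{n=1}^N\|\mathbb EX_n-x^{v_n}\|_1=O(\sqrt N+\nu_N),$$
*where $\nu_N$ is the number of switches in $v_1,\dots,v_N$. The implied constant does not depend on $N$ or on the input.*

It remains to turn a plan into a strategy. Divide time into blocks of length $M$, and let $\mathbf b_n\in B^M$ be the states in block $n$. Apply Fact 3 to the experts $v\in V$, with payoffs $F(v,\mathbf b_n)/M$. This gives a choice $v_n$ before each block.

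Independently, the DM draws $i$ with probability $\mu_i$ and plays a fixed history that reaches $z^i$ at a multiple of $M$. From then on he feeds the current $v_n$ to the rule of Lemma 5 for $z^i$ and $(x^{v,i})_{v\in V}$, using fresh randomness. This strategy has grace period $G$.

Fix $\vec b$. The sequence $(v_n)$ is independent of $i$ and of the randomness in Lemma 5, so we may apply that lemma conditionally on $i$ and $(v_n)$. The openings have bounded length, $\mathbb E\nu_N=O(\sqrt N)$, and $|F(x,\mathbf b)-F(x',\mathbf b)|\le\|x-x'\|_1$. Hence the expected payoff in the first $N$ blocks is at least
$$
\begin{aligned}
\mathbb E\sum_{n=1}^N\sum_i\mu_iF(x^{v_n,i},\mathbf b_n)-O(\sqrt N)
&\ge\mathbb E\sum_{n=1}^NF(v_n,\mathbf b_n)-O(\sqrt N)\\
&\ge\max_{v\in V}\sum_{n=1}^NF(v,\mathbf b_n)-O(\sqrt N).
\end{aligned}
$$
The first inequality is condition (b), and the second is Fact 3. The maximum over $V$ equals the maximum over $P$, and an incomplete last block adds at most $M$ to the regret. ∎

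### 4.4 The proof of Theorem 3

Take a vector addition system with start $\iota$ and target $\tau\ne\iota$. By subdividing edges, assume that no edge joins a vertex to itself. Our problem has a constraint for each counter of the system, one for each vertex, and two more that we call *locks*. In the table, $e_q$ is the unit vector of vertex $q$.

| action | counters | vertices | locks | payoff |
|---|---|---|---|---|
| edge $q\to q'$ with vector $\delta$ | $\delta$ | $e_{q'}-e_q$ | $(0,0)$ | $0$ |
| $S$ | $0$ | $e_\iota$ | $(1,-1)$ | $0$ |
| $S'$ | $0$ | $0$ | $(-1,1)$ | $0$ |
| $O$ | $0$ | $-e_\tau$ | $(0,4)$ | $0$ |
| $Y$ | $0$ | $0$ | $(2,-2)$ | $1$ |
| $Y'$ | $\mathbf 1$ | $\mathbf 1$ | $(-3,5)$ | $1$ |

The word $YYY'$ has slack 1 in every coordinate. So the problem is simple, and the best alternative earns 1. This word is a loop whenever the second lock is at least 4. Hence the play $YYY'O(YYY')^\infty$ has grace period 3 and regret at most 1. Every action has a negative vertex or lock entry, so no strategy has grace period 1.

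Consider a play that is legal from round 2 on. We examine its first two actions.

- If one is $O$, the other must raise the coordinate of $\tau$. An edge that does so leaves its own source negative, and $Y'$ leaves the first lock negative.
- An edge together with one of $S,S',Y,Y'$ leaves a lock negative.
- A legal pair of edges leaves all vertex and lock coordinates at zero, so no third action is legal.
- Among pairs from $\{S,S',Y,Y'\}$, only $S$ with $S'$ leaves both locks nonnegative.

The slack after two rounds is therefore $e_\iota$. Until $O$ is played, both locks are zero, so only edges can be played. These edges form a run of the system, and $O$ is legal only when the run is at $\tau$.

If $\tau$ is unreachable, every such play earns zero forever, and $G^*=3$. If $\tau$ is reachable, the DM can play $SS'$, a run to $\tau$, the action $O$, and then $(YYY')^\infty$. This has bounded regret, so $G^*=2$. In that case no play with grace period 2 earns anything before it has completed a run to $\tau$. Parts (i) and (ii) now follow from Fact 2(a).

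For (iii), let $\theta=2|A|\max_a\|s(a)\|_\infty$.

**Lemma 6.** *For strictly feasible integer constraints, $G^*\le G$ holds for all $B$ and $f$ if and only if some vector $z\ge\theta\mathbf 1$ is reachable.*

To test this condition, enumerate the action counts of the legal histories of length $G$, and apply Fact 2(b) to the slack of each. This takes exponential space. In the construction above, with $G=2$, the condition holds exactly when $\tau$ is reachable. This proves hardness. ∎

## 5 Conclusions and Open Problems

### 5.1 Contributions

We have determined how far the two guarantees of [8] can be improved together. For real constraints, shortening the grace period to its minimum can destroy every convergence rate, even though no-regret remains possible. For rational constraints and fixed state sequences, the minimum is always compatible with the rate $T^{-1/2}$. Finding that minimum is EXPSPACE-hard, however, and the rate may take effect only after a doubly exponential delay.

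### 5.2 Open Problems

**Reactive adversaries.** The rule of Lemma 5 follows long cycles from hidden starting points. An adversary who reacts to the DM's actions could learn these points. Does Theorem 2 hold when no-regret is required against such adversaries?

**Algebraic constraints.** If the coefficients are algebraic, is some polynomial rate always attainable with grace period $G^*$?

**A given payoff function.** Theorem 3 gives completeness only when the payoff function is arbitrary. Can $G^*$ be computed in exponential space for a given rational problem?

## 6 Appendix

**Proof of Lemma 1.** Consider a legal history of length $t$. If $u=0$, then (1) gives $j=\alpha t$, which is impossible. Also $d\ge2u$, so $t\ge3u$. Thus $t\ge3$, and $u=1$ if $t\le5$.

A legal history with $u=1$ has $s_1\le1$, so it cannot be legally followed by $U$. A play that is legal from round 5 on therefore has $u=1$ at every round $m+1\ge5$. At that round $d+n=m$, and (1) forces
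$$d-n=\begin{cases}2&\text{if $m$ is even,}\\3&\text{if $m$ is odd,}\end{cases}\qquad\qquad j=\lfloor\alpha m\rfloor.\tag{3}$$

In particular, no job is done in the first five rounds. Job $k$ is done when $m=\lfloor k\beta\rfloor+1$, and it is a day job exactly when $\lfloor k\beta\rfloor$ is even. After job $K$, the fifth slack is thus $W_K+\#N_2$. It must be nonnegative, so the regret $1+\#N_2$ at round $T$ is at least $\rho(T)$.

To attain the bound, begin with $UD_0D_0$ and then obey (3). For a night job, use $N_1$ if the fifth slack is positive and $N_2$ otherwise. This play is legal from round 3 on, and it uses $N_2$ exactly when $-W_K$ reaches a new maximum. □

**Proof of Lemma 2.** We define $\xi=[0;c_1,c_2,\dots]$, with convergents $r_n/q_n$, and put $\beta=4+2\xi$. Let $c_1=1$, so that $q_0=q_1=1$ and $\beta\in(5,6)$. For $n\ge1$, let $c_{n+1}$ be the least positive even integer $c$ with $c\ge g(cq_n)$. It exists because $g(T)/T\to0$. Since $q_{n+1}=c_{n+1}q_n+q_{n-1}$, every $q_n$ is odd. Moreover,
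$$q_n\le c_{n+1}\le g(q_{n+1})+2\le3g(q_{n+1}).\tag{4}$$
The first inequality follows from $g(T)\ge\sqrt T$, and the second from minimality.

Let $\phi$ have period 1, with value $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. Then $\operatorname{Var}\phi=4$ and $W_K=\sum_{k\le K}\phi(k\xi)$.

*The upper bound.* Let $q_n\le K<q_{n+1}$ with $n\ge1$. Split $\{1,\dots,K\}$ greedily into intervals of lengths $q_n,\dots,q_1$. This uses at most $K/q_n$ intervals of length $q_n$, and at most $c_{i+1}$ of length $q_i$ for $i<n$. By Fact 4,
$$|W_K|\le4\,(K/q_n+c_2+\dots+c_n).$$
The inequality $q_{i+1}\ge c_{i+1}+q_i$ gives $c_2+\dots+c_{n-1}\le q_{n-1}$. For $n\ge2$, (4) then yields $c_2+\dots+c_n\le2c_n\le6g(K)$. For $n=1$ this sum is empty. Finally,
$$\frac{g(K)}K\ge\frac{g(q_{n+1})}{q_{n+1}}\ge\frac{c_{n+1}/3}{2c_{n+1}q_n}=\frac1{6q_n}.$$
Hence $K/q_n\le6g(K)$, and $|W_K|\le48g(K)$.

*The lower bound.* For odd $n$ we have $0<r_n/q_n-\xi<1/(q_nq_{n+1})$. Put $K=c_{n+1}q_n/2$. For $1\le k\le K$,
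$$k\xi=\frac{kr_n}{q_n}-\epsilon_k,\qquad 0<\epsilon_k<\frac1{2q_n}.$$
Since $q_n$ is odd, $\phi(k\xi)=1$ exactly when $kr_n\bmod q_n$ lies in $\{1,\dots,(q_n-1)/2\}$. Any $q_n$ consecutive terms therefore sum to $-1$. It follows that $-W_K=c_{n+1}/2\ge g(2K)/2$. □

**Proof of Lemma 3.** The index $n_0$ exists by Fact 1. Let $\bar x^{n_k}\to x$. By Fact 1 again, we may assume that $n_0<n_1<n_2<\cdots$ and that $z_{n_1}\le z_{n_2}\le\cdots$. Fix $m>n_1$ with $z_m\ge z_{n_0}$.

Write $h[i,j]$ for the word formed by blocks $i+1,\dots,j$ of the play. The word $h[n_0,n_k]\,h[n_1,m]$ is playable from $z_{n_0}$, because $z_{n_k}\ge z_{n_1}$. Its slack is
$$(z_{n_k}-z_{n_1})+(z_m-z_{n_0})\ge0,$$
so it is a block loop at $z_{n_0}$. It differs from the first $n_k$ blocks by the removal and addition of a fixed number of blocks. Its profile therefore tends to $x$. □

**Proof of Lemma 4.** *The block length.* For $n\ge G$, let $E_n$ be the downward closure in $\mathbb N^L$ of the set of vectors reachable at positive multiples of $n!$. These sets decrease, so they are eventually equal to one set $E$. Write $E$ as a finite union of boxes.

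For each box, the lengths of the loops at its points form a set that is closed under addition. If this set is nonempty, it contains all large multiples of its greatest common divisor. Choose $M=n!$ so that $E_n=E$ and all these divisors divide $M$. Every box that has a loop then contains a point with two block loops whose numbers of blocks differ by one.

*Matching the alternatives.* Let $y^1,y^2,\dots$ list each rational point of $\Delta(B)^M$ infinitely often. Draw all states independently, using $y^1$ in block 1 and, for $k\ge2$, using $y^k$ in blocks $(k-1)!+1,\dots,k!$. Let the DM use the given no-regret strategy.

The play is almost surely legal from round $G$ on. Let $\mu$ be the law of the vector $z_{n_0}$ of Lemma 3. It is supported on points $z\in E$ with $K(z)\ne\emptyset$.

Since $|\operatorname{Reg}_T|\le T$, Fatou's lemma gives $\limsup_T\mathbb E\operatorname{Reg}_T/T\le0$, where the expectation is over the states. The state $b_t$ is independent of $a_t$. So for $v\in V$,
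$$\frac{\mathbb E\operatorname{Reg}_{Mk!}}{k!}\ge F(v,y^k)-\mathbb EF(\bar x^{k!},y^k)-O(1/k).$$
Let $k\to\infty$ along the indices with $y^k=y$. Lemma 3 and Fatou's lemma give
$$F(v,y)\le\sum_z\mu(z)\max_{x\in K(z)}F(x,y)=\max_{x\in\mathcal K}F(x,y),\qquad\text{where }\ \mathcal K=\sum_z\mu(z)K(z).$$
The sums run over the support of $\mu$. By continuity, the inequality holds for all $y\in\Delta(B)^M$. The set $\mathcal K$ is convex and compact, so the minimax theorem gives $x^v\in\mathcal K$ with $F(x^v,y)\ge F(v,y)$ for all $y$.

*Finitely many openings.* Assign each point in the support of $\mu$ to one box that contains it. Let $H_1,\dots,H_I$ be the boxes that receive positive mass, and let $\mu_1,\dots,\mu_I$ be these masses. Grouping terms gives $x^v=\sum_i\mu_ix^{v,i}$, where $x^{v,i}$ is a countable convex combination of points of $\bigcup_{z\in H_i}K(z)$.

This union is convex, because any two points of $H_i$ have a common upper bound in $H_i$. It therefore contains $x^{v,i}$. Indeed, in finite dimension, a convex combination with positive weights of a bounded sequence lies in the relative interior of the convex hull of the sequence. Otherwise a proper supporting hyperplane would contain every term.

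Since $V$ is finite, a single point $z\in H_i$ satisfies condition (a) and has $x^{v,i}\in K(z)$ for all $v$. By the definition of $E$, some $z^i\ge z$ is reachable at a multiple of $M$. Both properties pass from $z$ to $z^i$, and we have a plan. □

**Proof of Lemma 5.** *A finite graph.* Let $J$ be the set of coordinates in which some block loop at $z$ has positive slack. By concatenation, there is a block loop $\pi$ at $z$ with slack at least 1 in every coordinate of $J$. Every block loop at $z$ has zero slack outside $J$.

Consider the directed multigraph on $\mathbb N^{J^c}$ in which each block labels an edge from $\zeta$ to $\zeta$ plus its slack, whenever it is playable from $\zeta$. Here only the coordinates outside $J$ are counted. Let $\Gamma$ be the strongly connected component of $\zeta_0=z|_{J^c}$. Block loops at $z$ are closed walks in $\Gamma$, so $\Gamma$ is aperiodic.

We claim that $\Gamma$ is finite. Otherwise, by Fact 1, it has distinct vertices $\zeta\le\zeta'$. Let $h$ consist of the labels of a walk from $\zeta_0$ to $\zeta'$, followed by those of a walk from $\zeta$ to $\zeta_0$. Outside $J$, the word $h$ is playable from $z$ and has slack $\zeta'-\zeta$. For large $k$, the word $\pi^kh$ is then a block loop at $z$ with positive slack in a coordinate outside $J$. This is a contradiction.

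*Connectors.* Since $\Gamma$ is finite, strongly connected and aperiodic, any two vertices are joined by a walk of one common length. Go by such a walk to $\zeta_0$, repeat $\pi$ a large fixed number of times, and go by such a walk to the destination. In this way any two vertices are joined by a walk that has exactly $\ell_0$ edges and nonnegative slack on $J$, with $\ell_0$ fixed. Call these walks *connectors*.

*Schedules.* Fix $v$, and take block loops whose profiles tend to $x^v$. Along a subsequence, their edge frequencies converge to a circulation $\psi$ on $\Gamma$ with total mass 1, profile $x^v$ and nonnegative mean slack. Write $\psi=\sum_\gamma\lambda_\gamma\mathbb 1_\gamma$, where $\gamma$ ranges over simple cycles and $\lambda_\gamma\ge0$.

For $e\ge0$, traverse each $\gamma$ exactly $\lfloor2^e\lambda_\gamma\rfloor$ times, and join these pieces by connectors into a closed walk through $\zeta_0$. Rounding loses a bounded amount of slack, which we restore with a bounded number of copies of $\pi$. Call the result *schedule $(e,v)$*. It has nonnegative slack, and its edge counts differ from $2^e\psi$ by $O(1)$. So its length is $O(2^e)$, and its profile is within $O(2^{-e})$ of $x^v$.

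Choose a positive integer $c_0$ such that a prefix of a connector loses at most $c_0$ in any coordinate, and any stretch of schedule $(e,v)$ shorter than a full turn loses at most $c_02^e$.

*The rule.* Place a pointer on each schedule, uniformly among its positions and independently across schedules. Let $e(n)=\lfloor\log_4n\rfloor$. The rule keeps one schedule active, and initially none is. At each step $n$ at which it is not in the middle of a transfer, it acts as follows.

1. If $(e(n),v_n)$ is active, it plays the edge at that pointer and advances the pointer. We call such a step *regular*.
2. If $(e(n),v)$ is active with $v\ne v_n$, it activates $(e(n),v_n)$ and makes a *short transfer*: a connector to the vertex at the new pointer.
3. Otherwise it activates $(e(n),v_n)$ and makes a *long transfer*: a connector to $\zeta_0$, then $(|V|+1)c_02^{e(n)}$ copies of $\pi$, then a connector to the vertex at the new pointer. At $n=1$ the first connector is omitted.

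*Playability.* The output is a walk in $\Gamma$, so the coordinates outside $J$ stay nonnegative. Consider a coordinate in $J$. The edges played from a given schedule form a consecutive stretch of it, and full turns have nonnegative slack. So at any round, the schedules with index $e$ have together lost at most $|V|c_02^e$. They are used only after copies of $\pi$ that gain at least $(|V|+1)c_02^e$. Completed connectors lose nothing.

After the first batch of copies of $\pi$, these contributions leave a surplus of at least $c_0$ above $z$, which covers an unfinished connector. Every copy of $\pi$ starts from slack at least $z$, and is therefore playable.

*The error.* Fix the input. The lengths of the transfers do not depend on the pointers. Hence neither do the regular steps, nor the number of times that each pointer has advanced. At a regular step $n$, the active pointer is thus still uniform, and
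$$\|\mathbb EX_n-x^{v_n}\|_1=O(2^{-e(n)})=O(n^{-1/2}).$$

A short transfer requires a switch of the input since the start of the previous transfer, so at most $\nu_N$ of them start by step $N$. There is at most one long transfer for each $e\le\log_4N$, and it lasts $O(2^e)$ steps. So $O(\sqrt N+\nu_N)$ of the first $N$ steps are not regular, and each contributes at most $2M$. Summing proves the lemma. □

**Proof of Lemma 6.** Suppose that some $z\ge\theta\mathbf 1$ is reachable. From $z$, follow a strictly feasible mixed action greedily. By (2) the play stays legal and all slacks tend to infinity, so arbitrarily large vectors are reachable.

Each $v\in V$ is rational, and is therefore the frequency of a word with nonnegative slack. By strict feasibility, there are also a word $h$ and an action $a$ such that both $h$ and $ha$ have nonnegative slack. All these words are loops at a sufficiently large reachable vector. They give a plan with $M=I=1$, and Section 4.3 turns it into a no-regret strategy with grace period $G$, whatever $B$ and $f$ are.

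Conversely, suppose that $G^*\le G$ for all $B$ and $f$. Let $B=\{1,\dots,L\}$, and let $f(a,\ell)$ be a strictly increasing affine function of $s_\ell(a)$ with values in $[0,1]$. Lemma 4 gives a plan.

Fix $\ell$, let $v\in V$ maximize $s_\ell$ over $P$, and put $\mathbf b=(\ell,\dots,\ell)$. The average of the components of a profile in $K(z^i)$ lies in $P$. Hence $F(x^{v,i},\mathbf b)\le F(v,\mathbf b)$ for every $i$, and condition (b) forces equality. Since $s_\ell(v)>0$, some loop at $z^1$ has positive slack in coordinate $\ell$. Concatenating such loops for all $\ell$, and repeating the result, leads from $z^1$ to a vector at least $\theta\mathbf 1$. □
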